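\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dist}{dist}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\title{Gaussian Power in Any Dimension:\\ Backtesting Expected Shortfall against Weak Violations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An Expected Shortfall (ES) backtest detects only the violations that its test functions pick up. Using very many test functions is difficult because the scores are heavy-tailed and dependent, and their average need not be close to Gaussian. We show that Gaussian power can be attained anyway. For every test in the Gaussian shift experiment, in every dimension, we construct a randomized test for time series with asymptotically the same rejection probability under the null and the alternative, at the cost of an arbitrarily small fraction of the sample. We assume $\beta$-mixing, a known upper bound on the long-run covariance, slightly more than two moments for normalized partial sums in each direction, and a moment violation whose norm tends to zero at a rate set by the mixing. Under finite-range dependence any rate suffices, and convergence to zero is necessary. With only two moments the matching fails, but Gaussian detection boundaries in the same range are still attained with their exact constants. We obtain feasible backtests with arbitrarily many test functions for a linear ES model of moderate dimension, when Value-at-Risk is estimated by any method at a rate faster than the fourth root of the sample size.
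\end{abstract}

\noindent\textit{Keywords:} Expected Shortfall; Forecast evaluation; Many moment restrictions; Heavy tails; Detection boundaries.

\noindent\textit{JEL:} C12; C52; C55; G17.

\section{Introduction}

A risk model can be wrong in many ways. It may omit one of thousands of financial indicators, a cluster of related indicators, or a small contribution from each of them. Du, Escanciano and Pei (2026) develop orthogonal backtests of Expected Shortfall (ES) that remain valid when the forecasts are estimated from many predictors. The number of test functions in their theory is fixed, and their application examines three of sixty excluded financial predictors. Their simulations show that power depends heavily on this choice, and they list more powerful choices among the problems left open.

If the average score were a Gaussian vector with known covariance, a large literature would say how to use many test functions. It supplies optimal tests, often with exact constants, for dense, sparse and structured alternatives (Ingster and Suslina, 2003; Donoho and Jin, 2004). ES scores are far from that setting. They are skewed, heavy-tailed and serially correlated, and their covariance cannot in general be estimated once they outnumber the observations. This paper asks how much of the Gaussian theory survives. For weak violations and a known covariance bound, all of it does.

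The first contribution is a matching theorem. Let $S_1,\ldots,S_P\in\R^d$ be stationary and $\beta$-mixing, with mean $\theta$ and with long-run covariance at most the identity. Suppose that normalized partial sums have bounded moments of some order above two in every direction. Take any test based on one draw from $N(\sqrt n\theta,I_d)$, where $n=(1-\lambda)P$ and $\lambda>0$ is as small as desired. We construct a test based on the $S_t$ whose rejection probability differs from that of the Gaussian test by $o(1)$. The error is uniform over the dimension, the Gaussian test, the process, and $\|\theta\|\le r_P$. The radius must satisfy $r_P\to0$ under finite-range dependence, $r_P^2\log P\to0$ under geometric mixing, and $r_P^2P^{1/(1+\mu)}\to0$ when $\beta(j)=O(j^{-\mu})$. These neighborhoods are much larger than the usual ones of order $P^{-1/2}$. Within them, independent Gaussian noise is asymptotically least favorable for every pair of hypotheses on $\theta$, up to the fraction $\lambda$ of the sample.

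The second contribution identifies the limits of this result. With only two moments, both Gaussian error probabilities are still reproduced up to a factor of four and a vanishing term, which is enough to transfer detection boundaries. Exact matching is then impossible. The condition $r_P\to0$ cannot be removed, even for independent observations with bounded coordinates.

The third contribution makes the backtest feasible. Value-at-Risk (VaR) may be estimated by any method with $L^4$ error $o_p(P^{-1/4})$, and the ES model is linear with a moderate number of regressors. Very many test functions cannot all be residualized accurately at once. We instead re-estimate their projection before each evaluation block, which turns its error into negligible mean-zero noise.

These results relate to three literatures. The first reduces testing problems to Gaussian ones, in fixed dimension (Le Cam, 1986; M\"uller, 2011) or for smooth functions in a specified model (Brown and Low, 1996; Nussbaum, 1996). The second develops high-dimensional approximations for particular rejection regions. Bentkus (2003) covers convex sets when $d$ is a small power of the sample size. Chernozhukov, Chetverikov and Kato (2017) and Zhang and Wu (2017) cover rectangles and maxima. With finitely many moments the approximation for maxima breaks down at polynomial dimension (Kock and Preinerstorfer, 2024), and trimming restores it (Resende, 2024). Quadratic statistics and canonical U-statistics are treated by Chen and Qin (2010), Cai and Hu (2026) and Wu (2026). The third literature attains Gaussian performance without Gaussian noise for specific tasks. Examples are mean estimation (Catoni, 2012; Lugosi and Mendelson, 2019; Lee and Valiant, 2022) and higher criticism (Delaigle, Hall and Jin, 2011); see also Li and Neykov (2026) on robust detection under constraints. We know of no earlier result that covers all tests in unrestricted dimension, even for independent data. Unlike many of those procedures, ours needs a covariance bound and carries no guarantee of fast computation.

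Section~\ref{sec:method} constructs the backtest, and Section~\ref{sec:theory} states the results and credits the tools used. Section~\ref{sec:concl} concludes. All proofs are in the Appendix.

\section{Backtesting ES with Many Test Functions}\label{sec:method}

\subsection{Set-up and targets}

Let $(X_t,Y_{t+1})$ be strictly stationary, with a law that may change with the sample size. The outcome $Y_{t+1}$ is scalar and the predictor $X_t$ has arbitrary dimension. We write $\|\cdot\|$ for the Euclidean norm of a vector or tensor, $\|\cdot\|_\op$ for the operator norm, and $\|\cdot\|_{L^p}$ for the $L^p$ norm.

Fix $\alpha\in(0,1)$. Let $q_0(X_t)$ be the conditional $\alpha$-quantile of $Y_{t+1}$, and let $\mathrm{ES}_\alpha(X_t)$ be the conditional mean below it. Following Barendse (2020), define the pseudo-outcome
\[
U_{t+1}(q)=q(X_t)+\alpha^{-1}\{Y_{t+1}-q(X_t)\}\mathbf 1\{Y_{t+1}\le q(X_t)\}.
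\]
Then $\E[U_{t+1}(q_0)\mid X_t]=\mathrm{ES}_\alpha(X_t)$. The null hypothesis is that $\mathrm{ES}_\alpha(X_t)$ is linear in a given vector $Z_t=Z(X_t)\in\R^m$.

Let $w_t=w(X_t)\in\R^d$ collect the test functions. Put $\Sigma=\E Z_tZ_t'$, $\Gamma=\E w_tZ_t'$ and $\beta_0=\Sigma^{-1}\E[Z_tU_{t+1}(q_0)]$. The orthogonal score of Du, Escanciano and Pei (2026) is
\begin{equation}\label{eq:score}
S_t=(w_t-\Gamma\Sigma^{-1}Z_t)\,\varepsilon_{t+1},
\qquad \varepsilon_{t+1}=U_{t+1}(q_0)-Z_t'\beta_0 .
\end{equation}
Its mean $\theta=\E S_t$ is the \emph{violation}, which is zero under the null. Its long-run covariance is $\Omega=\sum_{j\in\mathbb Z}\Cov(S_0,S_j)$. As in that paper, the null conditions on $X_t$ only, so $S_t$ need not be a martingale difference.

\subsection{A polynomial backtesting statistic}

Throughout, $G\sim N(0,I_d)$. A \emph{Gaussian test} is a measurable function $\phi:\R^d\to[0,1]$. Its power function is
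\[
\pi(h)=\E\,\phi(h+G),\qquad h\in\R^d .
\]
The usual approach applies $\phi$ to a normalized average of the scores. We instead estimate the number $\pi(h)$ almost without bias, and reject with that probability. The function $\pi$ is smooth however irregular $\phi$ is, and products of independent block averages estimate its Taylor polynomials without bias.

Write $(J)_k=J(J-1)\cdots(J-k+1)$. For a symmetric $k$-tensor $a$ and a set $A=\{j_1,\ldots,j_k\}$, write $a[\xi_A]=a[\xi_{j_1},\ldots,\xi_{j_k}]$.

\begin{definition}[Polynomial statistic]\label{def:poly}
Given $\xi_1,\ldots,\xi_J\in\R^d$, a degree $D\le J$ and a smooth function $F$ on $\R^d$, let
\begin{equation}\label{eq:poly}
\widehat F=\sum_{A\subseteq\{1,\ldots,J\},\ |A|\le D}\frac{\nabla^{|A|}F(0)[\xi_A]}{(J)_{|A|}} .
\end{equation}
For $F=\pi$ this gives $\widehat\pi$. The \emph{matched test} rejects with probability $\widehat\phi=\min\{1,\max(0,\widehat\pi)\}$.
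\end{definition}

For $F(h)=\|h\|^2$, formula \eqref{eq:poly} is the off-diagonal quadratic statistic of Chen and Qin (2010). In general its coefficients depend on $F$ alone, so no covariance matrix is estimated.

\subsection{Out-of-sample implementation}\label{sec:oos}

A training sample is followed by $P$ evaluation dates. Fix $\lambda\in(0,1)$ and integers $J$ and $\ell$, and set
\begin{equation}\label{eq:nD}
n=(1-\lambda)P,\qquad D=\lfloor\lambda J/3\rfloor,\qquad b=\lfloor P/J\rfloor-3\ell .
\end{equation}
Cut the evaluation period into $J$ stretches of length $\lfloor P/J\rfloor$. Stretch $j$ consists, in order, of a gap of length $\ell$, a \emph{lead-in} $\mathcal L_j$ of length $\ell$, another gap of length $\ell$, and a \emph{block} $\mathcal B_j$ of length $b$.

\paragraph{Observed scores.} If $S_t$ is observed, use \eqref{eq:poly} with
\begin{equation}\label{eq:xi}
\xi_j=\frac{\sqrt n}{b}\sum_{t\in\mathcal B_j}S_t .
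\end{equation}

\paragraph{Estimated scores.} Obtain estimates $\widehat q$, $\widehat\beta$ and $\widehat H$ of $q_0$, $\beta_0$ and $\Sigma^{-1}$ from the training sample, and hold them fixed. With $\widehat\varepsilon_{t+1}=U_{t+1}(\widehat q)-Z_t'\widehat\beta$, use
\begin{equation}\label{eq:xihat}
\xi_j=\frac{\sqrt n}{b}\sum_{t\in\mathcal B_j}(w_t-\widehat\Gamma_j\widehat HZ_t)\,\widehat\varepsilon_{t+1},
\qquad
\widehat\Gamma_j=\frac1\ell\sum_{t\in\mathcal L_j}w_tZ_t' .
\end{equation}
Every estimate is computed from data that precede the block in which it is used.

\section{Asymptotic Theory}\label{sec:theory}

\subsection{Matching Gaussian power functions}

In this subsection and the next, $S_t\in\R^d$ is any observed stationary process with mean $\theta$. The results therefore apply to moment restrictions other than those of ES. Fix nonnegative sequences $\beta(j)\downarrow0$ and $\omega(j)\to0$, and constants $\nu\in(2,3]$ and $M\ge2$. None of them depends on $d$ or $P$.

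\begin{assumption}[Mixing and covariance bound]\label{ass:cov}
The process $S_t$ is strictly stationary, with $\beta$-mixing coefficients at most $\beta(j)$. For all $j\ge1$ and all unit vectors $u$,
\[
\Var\Bigl(\sum_{t=1}^ju'S_t\Bigr)\le j\{1+\omega(j)\}.
\]
\end{assumption}

\begin{assumption}[Directional moments]\label{ass:mom}
For all $j\ge1$ and all unit vectors $u$, $\|\sum_{t=1}^ju'(S_t-\theta)\|_{L^\nu}\le M\sqrt j$.
\end{assumption}

The variance condition is a uniform version of $\Omega\preceq I_d$. A known bound $\Omega\preceq\overline\Omega$ reduces to this case after multiplying the score by $\overline\Omega^{-1/2}$. The matrix $\Omega$ itself is unknown and may be singular, and the coordinates need not be independent. Suppose that $\Omega\preceq I_d$, that $\|u'S_t\|_{L^p}$ is bounded over unit vectors for some $p>2$, and that $\beta(j)=O(j^{-\mu})$ with $\mu>p/(p-2)$. Then both assumptions hold for suitable $\omega$, $\nu$ and $M$, by fact (F3) in the Appendix.

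Let $\ell_P^*=\min\{j\ge1:P\beta(j)\le j\}$. Given a radius $r_P$, choose $\ell$ and $J$ so that
\begin{equation}\label{eq:tuning}
\ell\ge\ell_P^*,\qquad \frac{J\ell}{P}\to0,\qquad \frac{1+Pr_P^2}{J}\to0 .
\end{equation}
Then $J\to\infty$ and $J\beta(\ell)\le J\ell/P\to0$. Since $\ell_P^*=o(P)$, such a choice exists exactly when
\begin{equation}\label{eq:radius}
r_P^2\,\ell_P^*\to0 .
\end{equation}
The length $\ell_P^*$ is $O(1)$ under finite-range dependence, $O(\log P)$ under geometric mixing, and $O(P^{1/(1+\mu)})$ under polynomial mixing.

\begin{theorem}[Gaussian matching in any dimension]\label{thm:main}
Fix $\lambda\in(0,1)$ and sequences satisfying \eqref{eq:tuning}, and use \eqref{eq:nD} and \eqref{eq:xi}. There is $P_0$, depending only on $\lambda$, $\omega$ and these sequences, such that the following holds for all $P\ge P_0$, all $d\ge1$, and all processes that satisfy Assumption~\ref{ass:cov} with $\|\theta\|\le r_P$. Write $h=\sqrt n\theta$ and $\delta=(6/\lambda)^{1/2}e^{-\lambda^2J/72}$.
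\begin{enumerate}[label=(\roman*),leftmargin=*]
\item If Assumption~\ref{ass:mom} also holds, then for every Gaussian test $\phi$,
\[
\bigl|\E\widehat\phi-\pi(h)\bigr|\le CJ^{-c\lambda}+J\beta(\ell),
\]
where $C,c>0$ depend only on $\nu$ and $M$.
\item Without Assumption~\ref{ass:mom}, for every Gaussian test $\phi$,
\begin{align*}
\Pp(\widehat\pi>1/2)&\le4\bigl\{\sqrt{\pi(h)}+\delta\bigr\}^2+J\beta(\ell),\\
\Pp(\widehat\pi\le1/2)&\le4\bigl\{\sqrt{1-\pi(h)}+\delta\bigr\}^2+J\beta(\ell).
\end{align*}
\item Let $V$ be a measurable map from $\R^d$ to the unit ball of a Euclidean space, and let $F(x)=\E V(x+G)$. Let $\widehat V$ be the projection of $\widehat F$ on that ball. Without Assumption~\ref{ass:mom}, for every $a$ in the ball,
\[
\E\|\widehat V-a\|^2\le\bigl\{(\E\|V(h+G)-a\|^2)^{1/2}+\delta\bigr\}^2+4J\beta(\ell).
\]
\end{enumerate}
\end{theorem}

Part (i) matches size and power at the same time. In particular, the limiting rejection probability is the same for every $\Omega\preceq I_d$. Part (ii) concerns a nonrandomized test. In part (iii) the target $a$ may depend on $\theta$, so the quadratic risk of any bounded Gaussian estimator transfers as well.

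To state the consequence for optimal testing, let $\Theta_0,\Theta_1\subset\R^d$ be nonempty sets. They and $d$ may depend on $P$. Let $g_N(\tau)$ be the maximin power over $\Theta_1$ among tests of level $\tau$ over $\Theta_0$, based on one draw from $N(\sqrt N\theta,I_d)$. Let $g_P^*(\tau)$ be the same quantity for tests based on $S_1,\ldots,S_P$, with level and power required uniformly over Assumptions~\ref{ass:cov} and~\ref{ass:mom}. Call a sequence of tests \emph{consistent} if both of its worst-case error probabilities tend to zero.

\begin{corollary}[Gaussian noise is least favorable]\label{cor:minimax}
Let $\Theta_0$ and $\Theta_1$ lie in the ball $\|\theta\|\le r_P$, where $r_P$ satisfies \eqref{eq:radius}.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item For all fixed $\tau,\lambda\in(0,1)$,
\[
g_{(1-\lambda)P}(\tau)-o(1)\le g_P^*(\tau)\le g_P(\tau).
\]
\item If consistent Gaussian tests exist with $N=(1-\lambda)P$ for some fixed $\lambda>0$, then consistent tests exist under Assumption~\ref{ass:cov} alone. If no consistent Gaussian tests exist with $N=P$, then none exist under Assumption~\ref{ass:cov}.
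\item Let $\Theta_0=\{0\}$. Suppose that, for some fixed $\lambda>0$, there are Gaussian tests with $N=(1-\lambda)P$ that are consistent against $\{a\theta:\theta\in\Theta_1,\ 1\le a\le2\}$. Then, under Assumption~\ref{ass:cov}, there are tests consistent against $\{a\theta:\theta\in\Theta_1,\ a\ge1\}$.
\end{enumerate}
\end{corollary}

By part (iii), when the alternatives are closed under magnification, the radius restricts only the smallest violations to be detected.

\paragraph{Example: sparse violations.} Let $d\to\infty$ and $\gamma\in(1/2,1)$. Under the alternative, let $s=\lfloor d^{1-\gamma}\rfloor$ unknown coordinates of $\theta$ equal $\sqrt{2a\log d/P}$ and the others be zero. With Gaussian noise, this is consistently distinguishable from $\theta=0$ if $a>a^*(\gamma)$, and not if $a<a^*(\gamma)$. Here $a^*(\gamma)=\gamma-1/2$ for $\gamma\le3/4$, and $a^*(\gamma)=(1-\sqrt{1-\gamma})^2$ otherwise (Ingster and Suslina, 2003; Donoho and Jin, 2004). By Corollary~\ref{cor:minimax}(ii), the same boundary is exact under Assumption~\ref{ass:cov} whenever $s\ell_P^*\log d=o(P)$. No moment beyond the second and no independence across coordinates is needed.

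\begin{remark}[No central limit theorem is involved]
No function of the sample mean has the property in Theorem~\ref{thm:main}, even for independent Gaussian data. Take $d=P$ and $a=P^{-1/4}$. If $S_t\sim N(\theta,I_d/2)$ and $\theta\sim N(0,aI_d/P)$, the sample mean has the same law as when $\theta=0$ and $S_t\sim N(0,(a+1/2)I_d)$. Yet $\|\theta\|\to0$ and $P\|\theta\|^2/\sqrt d\to\infty$ in probability, so the Gaussian chi-square test detects these violations.
\end{remark}

\subsection{Necessity of the conditions}

For $r\in(0,1]$, put $x_r=r/\sqrt{4+r^2}$ and $\mathcal K(r)=2x_r\operatorname{artanh}x_r$. Since $\operatorname{artanh}x<x/(1-x^2)$ for $0<x<1$, we have $\mathcal K(r)<2x_r^2/(1-x_r^2)=r^2/2$.

\begin{theorem}[Limits of matching]\label{thm:lower}
The following statements hold even when the observations are independent.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item Fix $r\in(0,1]$ and $0<\lambda<1-2\mathcal K(r)/r^2$. There are dimensions $d$ and sets $\Theta_1\subset\{\|\theta\|=r\}$ such that $\{0\}$ and $\Theta_1$ admit consistent Gaussian tests with $N=(1-\lambda)P$, while $g_P^*(\tau)\to\tau$ for every $\tau\in(0,1)$.
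\item Let $d=1$, $\phi(y)=\mathbf 1\{y>0\}$ and $\lambda\in(0,1)$. No sequence of tests has rejection probability $\pi(\sqrt n\theta)+o(1)$ uniformly over Assumption~\ref{ass:cov} and $|\theta|\le P^{-1/2}$.
\end{enumerate}
\end{theorem}

Under finite-range dependence, therefore, all Gaussian tests can be matched for every $\lambda>0$ \emph{if and only if} $r_P\to0$. Under geometric mixing, the sufficient and necessary radii differ by a factor $\sqrt{\log P}$. We do not know whether the factor $\ell_P^*$ in \eqref{eq:radius} is needed.

\subsection{Estimated forecasts and backtest validity}

We return to the ES score \eqref{eq:score}. Norms of $\widehat q-q_0$ integrate over the law of $X_t$ with $\widehat q$ held fixed.

\begin{assumption}[Forecasting model]\label{ass:es}
There are constants $p>2$, $\mu>p/(p-2)$ and $C<\infty$ such that:
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item The process $(X_t,Y_{t+1})$ has $\beta$-mixing coefficients at most $\beta(j)=Cj^{-\mu}$. Given $X_t$, the outcome has a density bounded by $C$ on $|y-q_0(X_t)|\le1/C$.
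\item For all unit vectors $u$ and $v$, the $L^{2p}$ norms of $u'w_t$, $v'Z_t$ and $\varepsilon_{t+1}$ are at most $C$. Also $\Sigma\succeq I_m/C$ and $\Omega\preceq I_d$.
\item The training estimates satisfy
\begin{align*}
\|\widehat q-q_0\|_{L^4}&=o_p(P^{-1/4}), & \|\widehat q-q_0\|_{L^{2p}}&=o_p(1),\\
\|\widehat\beta-\beta_0\|&=O_p(\sqrt{m/P}), & \|\widehat H-\Sigma^{-1}\|_\op&=o_p(m^{-1/2}).
\end{align*}
\end{enumerate}
\end{assumption}

The rates in (iii) do not involve $d$. Those for $\widehat\beta$ and $\widehat H$ are the usual rates of least squares and the inverse Gram matrix when $m=o(P^{1/3})$ and the training sample is of order $P$.

\begin{theorem}[ES backtests with arbitrarily many test functions]\label{thm:es}
Fix $\lambda\in(0,1)$. Suppose that Assumption~\ref{ass:es} holds, that $\|\theta\|\le r_P$, and that \eqref{eq:tuning} holds with $m/\ell\to0$. For any sequence of dimensions $d$ and any sequence of Gaussian tests $\phi$, the matched test computed from \eqref{eq:xihat} satisfies
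\[
\E\widehat\phi-\pi(\sqrt n\theta)\to0 .
\]
In particular, if $\pi(0)=\tau$, its rejection probability under the null tends to $\tau$. Suitable $\ell$ and $J$ exist whenever
\[
(r_P^2+P^{-1})\max\{m,P^{1/(1+\mu)}\}\to0 .
\]
\end{theorem}

With $m$ fixed and a mixing exponent $\mu>2$, the theorem covers violations up to $\|\theta\|\le P^{-1/6}$. Fixed $m$ with a high-dimensional VaR is the design of the exclusion test in Du, Escanciano and Pei (2026). All excluded predictors can now enter that test, together with transformations of them, as long as the collection satisfies Assumption~\ref{ass:es}(ii). The theorem does not contain their results, which also allow sparse ES models with $m>P$ and repeatedly re-estimated forecasts.

\subsection{From unbiased polynomials to valid backtesting}

The proof uses three known tools. Unbiased estimation of Taylor polynomials goes back at least to Ibragimov, Nemirovskii and Khas'minskii (1986). Versions built on products of independent observations appear in Robins et al.\ (2008), Zhou, Li and Zhang (2021) and Koltchinskii and Li (2023). The identity between the derivatives of $\pi$ and the second moment of $\phi$ is the isometry of Bargmann (1961). The comparison of multilinear polynomials with their Gaussian versions follows Mossel, O'Donnell and Oleszkiewicz (2010).

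What is new is their application to a power function. The statistic \eqref{eq:poly} is built at zero, but it has an exact orthogonal expansion around the unknown mean $h$. The variance of that expansion is bounded by the series that the isometry evaluates, so the dimension never enters. Giving up a fraction $\lambda$ of the sample damps the series geometrically. The damping makes the Taylor truncation harmless even when $\|h\|^2$ is a small multiple of $J$. It also leaves only low degrees, for which the Gaussian comparison shows that $\widehat\pi$ lies close to $[0,1]$.

\section{Conclusions}\label{sec:concl}

Under a known covariance bound and the stated moment and mixing conditions, heavy tails, serial dependence and dimension cause no first-order loss relative to the Gaussian experiment for weak moment violations. A backtest can therefore be designed in that experiment, for whatever alternatives are of economic interest, and then transferred to the data.

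The results are asymptotic, and we have not studied finite-sample behavior. Three questions remain open: which matched tests can be computed in polynomial time, how far the covariance bound can be learned from the data, and whether $r_P\to0$ suffices at every mixing rate.

\section*{References}
\begingroup\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt\parsep=1pt}
\item Barendse, S. (2020). Efficiently weighted estimation of tail and interquantile expectations. Working paper.
\item Bargmann, V. (1961). On a Hilbert space of analytic functions and an associated integral transform. \emph{Comm. Pure Appl. Math.} 14.
\item Bentkus, V. (2003). On the dependence of the Berry--Esseen bound on dimension. \emph{J. Statist. Plann. Inference} 113.
\item Brown, L. D. and M. G. Low (1996). Asymptotic equivalence of nonparametric regression and white noise. \emph{Ann. Statist.} 24.
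\item Cai, L. and Q. Hu (2026). Approximation theorems for high-dimensional canonical U-statistics: Gaussian chaos and phase transition. arXiv:2609.20529.
\item Catoni, O. (2012). Challenging the empirical mean and empirical variance: a deviation study. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 48.
\item Chen, S. X. and Y.-L. Qin (2010). A two-sample test for high-dimensional data with applications to gene-set testing. \emph{Ann. Statist.} 38.
\item Chernozhukov, V., D. Chetverikov and K. Kato (2017). Central limit theorems and bootstrap in high dimensions. \emph{Ann. Probab.} 45.
\item Davydov, Y. A. (1968). Convergence of distributions generated by stationary stochastic processes. \emph{Theory Probab. Appl.} 13.
\item Delaigle, A., P. Hall and J. Jin (2011). Robustness and accuracy of methods for high dimensional data analysis based on Student's $t$-statistic. \emph{J. R. Stat. Soc. B} 73.
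\item Donoho, D. and J. Jin (2004). Higher criticism for detecting sparse heterogeneous mixtures. \emph{Ann. Statist.} 32.
\item Du, Z., J. C. Escanciano and P. Pei (2026). Backtesting high-dimensional Expected Shortfall. arXiv:2611.13882.
\item Ibragimov, I. A., A. S. Nemirovskii and R. Z. Khas'minskii (1986). Some problems on nonparametric estimation in Gaussian white noise. \emph{Theory Probab. Appl.} 31.
\item Ingster, Y. I. and I. A. Suslina (2003). \emph{Nonparametric Goodness-of-Fit Testing under Gaussian Models}. Springer.
\item Kock, A. B. and D. Preinerstorfer (2024). A remark on moment-dependent phase transitions in high-dimensional Gaussian approximations. \emph{Statist. Probab. Lett.} 211.
\item Koltchinskii, V. and M. Li (2023). Functional estimation in high-dimensional and infinite-dimensional models. Preprint.
\item Le Cam, L. (1986). \emph{Asymptotic Methods in Statistical Decision Theory}. Springer.
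\item Lee, J. C. H. and P. Valiant (2022). Optimal sub-Gaussian mean estimation in $\R$. \emph{Proc. 62nd IEEE FOCS}.
\item Li, Y. and M. Neykov (2026). Efficient robust constrained signal detection via Kolmogorov width approximations. arXiv:2605.11238.
\item Lugosi, G. and S. Mendelson (2019). Near-optimal mean estimators with respect to general norms. \emph{Probab. Theory Related Fields} 175.
\item Mossel, E., R. O'Donnell and K. Oleszkiewicz (2010). Noise stability of functions with low influences: invariance and optimality. \emph{Ann. of Math.} 171.
\item M\"uller, U. K. (2011). Efficient tests under a weak convergence assumption. \emph{Econometrica} 79.
\item Nussbaum, M. (1996). Asymptotic equivalence of density estimation and Gaussian white noise. \emph{Ann. Statist.} 24.
\item Resende, L. (2024). Robust high-dimensional Gaussian and bootstrap approximations for trimmed sample means. Preprint.
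\item Rio, E. (2009). Moment inequalities for sums of dependent random variables under projective conditions. \emph{J. Theoret. Probab.} 22.
\item Robins, J., L. Li, E. Tchetgen and A. van der Vaart (2008). Higher order influence functions and minimax estimation of nonlinear functionals. \emph{IMS Collections} 2.
\item Shao, Q.-M. and H. Yu (1996). Weak convergence for weighted empirical processes of dependent sequences. \emph{Ann. Probab.} 24.
\item Wu, W. B. (2026). Gaussian quadratic calibration for Euclidean MOSUM under strong cross-sectional dependence. arXiv:2612.02796.
\item Yu, B. (1994). Rates of convergence for empirical processes of stationary mixing sequences. \emph{Ann. Probab.} 22.
\item Zhang, D. and W. B. Wu (2017). Gaussian approximation for high dimensional time series. \emph{Ann. Statist.} 45.
\item Zhou, F., P. Li and C.-H. Zhang (2021). High-order statistical functional expansion and its application to some nonsmooth problems. Preprint.
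\end{list}
\endgroup

\appendix
\section*{Appendix}

We use three published facts.
\begin{enumerate}[label=(F\arabic*),leftmargin=*]
\item If $k$ segments of a $\beta$-mixing process are separated by gaps of length at least $\ell$, their joint law is within total variation $(k-1)\beta(\ell)$ of the product of their marginal laws (Yu, 1994).
\item If $\nu\ge2$, $x,y\in L^\nu$ and $\E[y\mid x]=0$, then $\|x+y\|_{L^\nu}^2\le\|x\|_{L^\nu}^2+(\nu-1)\|y\|_{L^\nu}^2$ (Rio, 2009, Proposition 2.1).
\item Let $x_t$ be scalar and stationary, with $\beta(j)\le Cj^{-\mu}$, $p>2$ and $\mu>p/(p-2)$. There are $\nu\in(2,3]$ and $C'$, depending only on $(C,p,\mu)$, such that
\[
|\Cov(x_0,x_j)|\le C'j^{-\mu(1-2/p)}\|x_0\|_{L^p}^2,
\qquad
\Bigl\|\sum_{t=1}^j(x_t-\E x_t)\Bigr\|_{L^\nu}\le C'\sqrt j\,\|x_0\|_{L^p}.
\]
The first bound is due to Davydov (1968), and it is summable in $j$. The second follows from Theorem 4.1 of Shao and Yu (1996), on choosing $\nu<p$ so close to $2$ that $\mu>\nu p/\{2(p-\nu)\}$.
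\end{enumerate}

\section{Polynomial statistics of independent vectors}\label{app:core}

Throughout this section,
\begin{equation}\label{eq:core1}
\kappa\in(0,1),\qquad D=\lfloor\kappa J\rfloor,\qquad \|h\|^2\le\kappa^3J/8,\qquad \delta=(2/\kappa)^{1/2}e^{-\kappa^2J/8}.
\end{equation}
The vectors $\xi_1,\ldots,\xi_J$ are independent and identically distributed, with
\begin{equation}\label{eq:core2}
\xi_j=h+\sqrt J\,\eta_j,\qquad \E\eta_j=0,\qquad \Lambda:=\Cov(\eta_j)\preceq(1-\kappa)^2I_d .
\end{equation}
Let $V$ be measurable and vector-valued with $\|V\|\le1$. Let $F(x)=\E V(x+G)$, and let $F_D$ be the Taylor polynomial of $F$ of degree $D$ at zero. For a smooth function $f$ and $\rho>0$, define
\[
\|f\|_{h,\rho}^2=\sum_{k\ge0}\frac{\rho^k}{k!}\|\nabla^kf(h)\|^2 .
\]

\begin{lemma}[Isometry and truncation]\label{lem:trunc}
For all $x\in\R^d$ and all constant vectors $a$,
\begin{equation}\label{eq:iso}
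\|F-a\|_{x,1}^2=\E\|V(x+G)-a\|^2 .
\end{equation}
Moreover, $\|F-F_D\|_{h,1-\kappa}\le\delta$.
\end{lemma}

\begin{proof}
We have $F(x+y)=\E[V(x+G)\exp(y'G-y'y/2)]$. Hence $F$ extends to an entire function. For each multi-index $\gamma$, $\partial^\gamma F(x)=\E[V(x+G)\mathrm{He}_\gamma(G)]$, where $\mathrm{He}_\gamma$ is the Hermite polynomial. The functions $\mathrm{He}_\gamma/\sqrt{\gamma!}$ form an orthonormal basis, and
\[
\frac{\|\nabla^kF(x)\|^2}{k!}=\sum_{|\gamma|=k}\frac{\|\partial^\gamma F(x)\|^2}{\gamma!}.
\]
So \eqref{eq:iso} is Parseval's identity.

Let $f_j$ be the homogeneous part of degree $j$ in the Taylor series of $F$ at zero, and put $c_j^2=\|\nabla^jF(0)\|^2/j!$. By \eqref{eq:iso}, $\sum_jc_j^2\le1$. For $k\le j$, the tensor $\nabla^kf_j(h)$ is $\nabla^jF(0)/(j-k)!$ contracted with $j-k$ copies of $h$. Therefore
\[
\|f_j\|_{h,1-\kappa}^2
\le c_j^2\sum_{k=0}^j\binom jk(1-\kappa)^k\frac{\|h\|^{2(j-k)}}{(j-k)!}
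\le c_j^2\,e^{2\|h\|^2/\kappa}(1-\kappa/2)^j .
\]
The last step uses $z^i/i!\le(\kappa/2)^ie^{2z/\kappa}$ for $z\ge0$ and the binomial theorem. The Taylor series can be differentiated term by term. The triangle and Cauchy--Schwarz inequalities, with $D+1>\kappa J$, now give
\[
\|F-F_D\|_{h,1-\kappa}
\le e^{\|h\|^2/\kappa}\Bigl\{\sum_{j>D}(1-\kappa/2)^j\Bigr\}^{1/2}
\le(2/\kappa)^{1/2}e^{\|h\|^2/\kappa-\kappa^2J/4}\le\delta. \qedhere
\]
\end{proof}

\begin{lemma}[Second-moment comparison]\label{lem:L2}
For every constant vector $a$,
\[
(\E\|\widehat F-a\|^2)^{1/2}\le(\E\|V(h+G)-a\|^2)^{1/2}+\delta .
\]
\end{lemma}

\begin{proof}
Substitute $\xi_j=h+\sqrt J\eta_j$ in \eqref{eq:poly} and expand. A set of size $k$ is contained in $\binom{J-k}{i-k}$ sets of size $i$, and
\[
\binom{J-k}{i-k}\frac1{(J)_i}=\frac1{(J)_k\,(i-k)!}.
\]
Summing over $k\le i\le D$ gives the exact expansion
\begin{equation}\label{eq:recenter}
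\widehat F=\sum_{|A|\le D}\frac{J^{|A|/2}}{(J)_{|A|}}\,\nabla^{|A|}F_D(h)[\eta_A].
\end{equation}

Terms with different sets $A$ are orthogonal, because the $\eta_j$ are independent and centered. For a symmetric $k$-tensor $a_k$ and $|A|=k$, the bound on $\Lambda$ gives $\E\|a_k[\eta_A]\|^2\le(1-\kappa)^{2k}\|a_k\|^2$. There are $(J)_k/k!$ such sets, and $(J)_k\ge\{(1-\kappa)J\}^k$ for $k\le D$. Thus, for any symmetric tensors $a_0,\ldots,a_D$,
\begin{equation}\label{eq:contract}
\E\Bigl\|\sum_{|A|\le D}\frac{J^{|A|/2}}{(J)_{|A|}}a_{|A|}[\eta_A]\Bigr\|^2
\le\sum_{k=0}^D\frac{(1-\kappa)^k}{k!}\|a_k\|^2 .
\end{equation}
It follows that
\[
(\E\|\widehat F-a\|^2)^{1/2}\le\|F_D-a\|_{h,1-\kappa}\le\|F-a\|_{h,1}+\|F-F_D\|_{h,1-\kappa}.
\]
Lemma~\ref{lem:trunc} completes the proof.
\end{proof}

\begin{lemma}[Matching]\label{lem:match}
Suppose also that $\|u'\eta_j\|_{L^\nu}\le M$ for all unit vectors $u$, where $\nu\in(2,3]$ and $M\ge2$. Then, for every Gaussian test,
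\[
|\E\widehat\phi-\pi(h)|\le CJ^{-c\kappa},
\]
where $C,c>0$ depend only on $\nu$ and $M$.
\end{lemma}

\begin{proof}
The claim is trivial, for a large enough $C$, if $J$ is bounded or $\kappa\le1/\log J$. So assume that $J$ is large and $\kappa>1/\log J$. Let $K=\lfloor c_0\log J\rfloor$, where $c_0=c_0(\nu,M)>0$ is so small that $(2M^2)^{K\nu/2}\le J^{(\nu-2)/4}$. For large $J$ we have $K\le D$, $K^2\le J$ and $\delta\le1/J$. Also,
\begin{equation}\label{eq:falling}
1\le J^k/(J)_k\le1+K^2/J\le2\qquad(k\le K).
\end{equation}

\emph{Reduction to low degree.} Define
\[
Q(\eta)=\sum_{|A|\le K}\frac{J^{|A|/2}}{(J)_{|A|}}\nabla^{|A|}\pi(h)[\eta_A].
\]
This polynomial depends on $h$ and is used only in the proof. Its mean is $\pi(h)$. By \eqref{eq:recenter}, the tensor of order $k\le D$ in $\widehat\pi-Q$ is $\nabla^k(\pi_D-\pi)(h)+\mathbf 1\{k>K\}\nabla^k\pi(h)$. Hence \eqref{eq:contract} and Lemma~\ref{lem:trunc} give $\|\widehat\pi-Q\|_{L^2}\le\delta+(1-\kappa)^{K/2}$. Projection on $[0,1]$ is 1-Lipschitz, so
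\begin{equation}\label{eq:reduce}
|\E\widehat\phi-\pi(h)|\le\delta+(1-\kappa)^{K/2}+\E\dist(Q(\eta),[0,1]).
\end{equation}

\emph{Gaussian inputs.} Let $G_1,\ldots,G_J$ be independent $N(0,I_d)$ vectors. Put $g_j=\Lambda^{1/2}G_j$ and $\overline G=J^{-1/2}\sum_jG_j$. Since $\Lambda\preceq I_d$, we may define
\[
\psi(y)=\E\,\phi\bigl(h+\Lambda^{1/2}y+(I_d-\Lambda)^{1/2}G\bigr)\in[0,1].
\]
Then $\E\psi(y+G)=\pi(h+\Lambda^{1/2}y)$. Let $B_k$ be the $k$th derivative of this last function at $y=0$, and let $b_k=\|B_k\|^2/k!$. We have $\nabla^k\pi(h)[g_A]=B_k[G_A]$ for $|A|=k$, and
\[
b_k\le(1-\kappa)^{2k}\|\nabla^k\pi(h)\|^2/k! .
\]
By \eqref{eq:iso} applied to $\psi$, $\E\psi(\overline G)^2=\sum_kb_k\le1$.

Shifting each $G_j$ by $y_j$ changes the mean of $\psi(\overline G)$ to $\pi(h+J^{-1/2}\Lambda^{1/2}\sum_jy_j)$. Differentiate once in each of $k$ distinct vectors $y_{j_1},\ldots,y_{j_k}$ at zero. This yields
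\[
\E[\psi(\overline G)\,G_{j_1}\otimes\cdots\otimes G_{j_k}]=J^{-k/2}B_k .
\]
Hence $\E[\psi(\overline G)Q(g)]=\sum_{k\le K}b_k$. By orthogonality, $\E Q(g)^2=\sum_{k\le K}b_kJ^k/(J)_k$. Using \eqref{eq:falling},
\begin{equation}\label{eq:gauss}
\begin{aligned}
\E\dist(Q(g),[0,1])^2&\le\E\{Q(g)-\psi(\overline G)\}^2\\
&=\sum_{k\le K}b_k\Bigl\{\frac{J^k}{(J)_k}-1\Bigr\}+\sum_{k>K}b_k
\le\frac{K^2}J+(1-\kappa)^{2K}.
\end{aligned}
\end{equation}

\emph{A dimension-free moment bound.} Let $\zeta_1,\ldots,\zeta_J$ be independent centered vectors with $\|u'\zeta_j\|_{L^\nu}\le M\|u\|$. Both the $\eta_j$ and the $g_j$ qualify. For arbitrary tensors $a_A$, we claim that
\begin{equation}\label{eq:hyper}
\Bigl\|\sum_Aa_A[\zeta_A]\Bigr\|_{L^\nu}^2\le\sum_A(2M^2)^{|A|}\|a_A\|^2 .
\end{equation}
Write the sum as $f_0+\sum_{i=1}^df_i\zeta_{J,i}$, where $f_0,\ldots,f_d$ are sums of the same form in $\zeta_1,\ldots,\zeta_{J-1}$. Apply (F2), then the moment bound for $\zeta_J$ given the other vectors, then Minkowski's inequality in $L^{\nu/2}$. The squared norm is at most
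\[
\|f_0\|_{L^\nu}^2+2M^2\Bigl\|\sum_{i=1}^df_i^2\Bigr\|_{L^{\nu/2}}
\le\|f_0\|_{L^\nu}^2+2M^2\sum_{i=1}^d\|f_i\|_{L^\nu}^2 .
\]
Induction on $J$ proves \eqref{eq:hyper}.

\emph{Replacement.} Define $\chi_0$ on $[0,\infty)$ by $\chi_0(0)=\chi_0'(0)=0$ and $\chi_0''(s)=\min(s^{\nu-2},1)$. It is convex and increasing, with
\[
\min(s,1)^3/6\le\chi_0(s)\le s^2/2 .
\]
Let $\chi(x)=\chi_0(\dist(x,[0,1]))$. Then $|\chi''(x)-\chi''(y)|\le|x-y|^{\nu-2}$. So the remainder in the second-order Taylor expansion of $\chi$, for an increment $\Delta$, is at most $|\Delta|^\nu/2$.

Replace $\eta_j$ by $g_j$ one index at a time, with the two families independent. At step $j$, write $Q=W+\Delta$, where $\Delta$ collects the sets $A$ containing $j$. The term $W$ does not involve input $j$, and $\Delta$ is linear in that input. Given the other inputs, the first two moments of $\Delta$ are therefore the same before and after the replacement. In both cases \eqref{eq:hyper}, \eqref{eq:falling} and \eqref{eq:iso} give
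\[
\|\Delta\|_{L^\nu}^2
\le(2M^2)^K\sum_{k=1}^K\frac kJ\,\frac{J^k}{(J)_k}\,\frac{\|\nabla^k\pi(h)\|^2}{k!}
\le\frac{2K(2M^2)^K}{J}.
\]
Summing the remainders over the $J$ steps,
\[
|\E\chi(Q(\eta))-\E\chi(Q(g))|\le J\Bigl\{\frac{2K(2M^2)^K}J\Bigr\}^{\nu/2}\le(2K)^{\nu/2}J^{-(\nu-2)/4}.
\]
Together with \eqref{eq:gauss}, this gives $\E\chi(Q(\eta))\le CJ^{-c\kappa}$. By Jensen's inequality,
\[
\min\{1,\E\dist(Q(\eta),[0,1])\}\le\{6\,\E\chi(Q(\eta))\}^{1/3}.
\]
The left side of \eqref{eq:reduce} is at most one, so the lemma follows after changing $C$ and $c$.
\end{proof}

\section{Gaussian matching and its limits}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
By (F1), treating the $J$ blocks as independent changes the expectation of any $[0,1]$-valued statistic by at most $J\beta(\ell)$. Put $\kappa=\lambda/3$, so that $D$ and $\delta$ agree with \eqref{eq:core1}. Since $\|h\|^2\le Pr_P^2=o(J)$, condition \eqref{eq:core1} holds for large $P$. From \eqref{eq:xi},
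\[
\eta_j=\Bigl(\frac n{Jb}\Bigr)^{1/2}\frac1{\sqrt b}\sum_{t\in\mathcal B_j}(S_t-\theta).
\]
By \eqref{eq:tuning}, $b\to\infty$ and $n/(Jb)\to1-\lambda<(1-\kappa)^2$. For large $P$, Assumption~\ref{ass:cov} thus gives \eqref{eq:core2}, and Assumption~\ref{ass:mom} gives $\|u'\eta_j\|_{L^\nu}\le M$.

Part (i) now follows from Lemma~\ref{lem:match}. Lemma~\ref{lem:L2} with $V=\phi$ and $a=0,1$ gives
\[
\|\widehat\pi\|_{L^2}\le\sqrt{\pi(h)}+\delta,\qquad
\|1-\widehat\pi\|_{L^2}\le\sqrt{1-\pi(h)}+\delta .
\]
Markov's inequality proves (ii). For (iii), projection on the ball does not increase the distance to $a$, and $\|\widehat V-a\|^2\le4$. Apply Lemma~\ref{lem:L2} again.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:minimax}}

\begin{proof}
Independent $N(\theta,I_d)$ observations satisfy both assumptions, and their mean is sufficient. This proves the upper bound in (i) and the second statement in (ii).

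Let $e_P\to0$ be the error bound in Theorem~\ref{thm:main}(i). If $\phi$ has level $\tau$, then $\tau\widehat\phi/(\tau+e_P)$ has level $\tau$. Its power is at least that of $\phi$ minus $e_P+e_P/\tau$. This proves the lower bound in (i). The first statement in (ii) follows from Theorem~\ref{thm:main}(ii).

For (iii), tune the statistic for the radius $2r_P$. Let $\widehat\pi^{(i)}$ be computed from $2^{-i}S_t$, and reject if $\widehat\pi^{(i)}>1/2$ for some integer $i\ge0$. Under the null and with independent blocks, \eqref{eq:contract} and \eqref{eq:iso} at $h=0$ give
\[
\E\{\widehat\pi^{(i)}-\pi(0)\}^2\le\sum_{k\ge1}4^{-ik}\frac{\|\nabla^k\pi(0)\|^2}{k!}\le4^{-i}\pi(0).
\]
For large $P$, the size is therefore at most $\tfrac43\pi(0)/\{1/2-\pi(0)\}^2+J\beta(\ell)$, which tends to zero. If the mean is $a\theta$ with $\theta\in\Theta_1$ and $a\ge1$, choose $i$ with $2^{-i}a\in[1,2]$. The process $2^{-i}S_t$ satisfies Assumption~\ref{ass:cov}. Theorem~\ref{thm:main}(ii) then shows that $\Pp(\widehat\pi^{(i)}>1/2)\to1$ uniformly.
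\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
(i) Choose $\mathcal K(r)<c_1<c_2<(1-\lambda)r^2/2$ and $d=\lceil e^{c_2P}\rceil$. Let $\Theta_1$ consist of $r$ times the $d$ coordinate vectors. Take $c_3$ with $\sqrt{2c_2}<c_3<r\sqrt{1-\lambda}$. By a union bound, the Gaussian test that rejects when $\max_iy_i>c_3\sqrt P$ is consistent.

Now let all entries $S_{t,i}$ be independent, with values $r/2\pm a$, where $a=\sqrt{1+r^2/4}$. Give the upper value probability $(1-x_r)/2$ in a null coordinate and $(1+x_r)/2$ in the signal coordinate. The means are $0$ and $r$, and both variances are one. Each centered entry is bounded by $2a\le\sqrt5$, so its $L^3$ norm is at most $5^{1/6}$. By (F2), Assumption~\ref{ass:mom} holds with the constant $\sqrt2\,5^{1/6}<2$.

Let $L_i$ be the likelihood ratio of the $i$th alternative to the null. The Kullback--Leibler divergence per observation is $\mathcal K(r)$, so $P^{-1}\log L_i\to\mathcal K(r)$ in probability under that alternative. Put $\widetilde L_i=L_i\mathbf 1\{L_i\le e^{c_1P}\}$. Under the null these variables are independent and identically distributed, $\E\widetilde L_i\to1$, and
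\[
\Var\Bigl(d^{-1}\sum_i\widetilde L_i\Bigr)\le e^{c_1P}/d\to0 .
\]
Since $\E(L_i-\widetilde L_i)\to0$, we obtain $\E|d^{-1}\sum_iL_i-1|\to0$. The average power of any test therefore exceeds its size by at most $o(1)$. The constant test has power $\tau$, so $g_P^*(\tau)\to\tau$.

(ii) Compare $S_t\equiv0$ with independent observations equal to $1/\theta$ with probability $\theta^2$, and to zero otherwise. Take $\theta=a/\sqrt P$ for a fixed $a\in(0,1)$. The means are $0$ and $\theta$, and both variances are at most one. The two sample laws are within total variation $P\theta^2=a^2$. But $\pi(\sqrt n\theta)-\pi(0)=\Phi(a\sqrt{1-\lambda})-1/2$, where $\Phi$ is the standard normal distribution function. This exceeds $a^2$ when $a$ is small.
\end{proof}

\section{Proof of Theorem~\ref{thm:es}}

\begin{proof}
By (F1), we may treat the training sample, the $J$ lead-ins and the $J$ blocks as independent, at a cost of $2J\beta(\ell)=o(1)$. Condition on the training sample. Outside an event of arbitrarily small probability, the bounds in Assumption~\ref{ass:es}(iii) hold with deterministic $o(\cdot)$ and $O(\cdot)$ sequences. We work under these bounds. All estimates below are uniform over them and over unit vectors $u\in\R^d$. Note that $m/P\le m/\ell\to0$.

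The vectors \eqref{eq:xihat} are now independent and identically distributed. Put $\overline w_t=w_t-\Gamma\widehat HZ_t$ and $\overline S_t=\overline w_t\widehat\varepsilon_{t+1}$. Then
\begin{equation}\label{eq:split}
\frac{\xi_j}{\sqrt n}=\frac1b\sum_{t\in\mathcal B_j}\overline S_t-(\widehat\Gamma_j-\Gamma)v_j,
\qquad
v_j=\frac{\widehat H}{b}\sum_{t\in\mathcal B_j}Z_t\widehat\varepsilon_{t+1}.
\end{equation}
The operator norms of $\Gamma$, $\Sigma$, $\Sigma^{-1}$ and $\widehat H$ are bounded. Hence so is $\|u'\overline w_t\|_{L^{2p}}$.

\emph{The mean.} The last term in \eqref{eq:split} has mean zero, because $\widehat\Gamma_j$ is unbiased and independent of $v_j$. Since $\E Z_t\varepsilon_{t+1}=0$,
\[
\E\overline S_t-\theta
=\E[\overline w_t\{U_{t+1}(\widehat q)-U_{t+1}(q_0)\}]
-\Gamma(\Sigma^{-1}-\widehat H)\Sigma(\widehat\beta-\beta_0).
\]
The second term has norm $o(m^{-1/2})\,O(\sqrt{m/P})=o(P^{-1/2})$. For the first term,
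\begin{equation}\label{eq:drift}
\begin{aligned}
\bigl|\E[U_{t+1}(\widehat q)-U_{t+1}(q_0)\mid X_t]\bigr|
&=\Bigl|\int_{q_0(X_t)}^{\widehat q(X_t)}\bigl\{1-\alpha^{-1}\Pp(Y_{t+1}\le y\mid X_t)\bigr\}\,dy\Bigr|\\
&\le C'\{\widehat q(X_t)-q_0(X_t)\}^2 .
\end{aligned}
\end{equation}
Indeed, the integrand is bounded, vanishes at $q_0(X_t)$, and is Lipschitz in a fixed neighborhood of that point. By Cauchy--Schwarz, the inner product of the first term with $u$ is $O(\|\widehat q-q_0\|_{L^4}^2)=o(P^{-1/2})$. Thus $\overline h:=\E\xi_j$ satisfies $\|\overline h-\sqrt n\theta\|\to0$.

\emph{The fluctuations.} The pseudo-outcome is $\alpha^{-1}$-Lipschitz in $q(X_t)$, so $\|\widehat\varepsilon_{t+1}-\varepsilon_{t+1}\|_{L^{2p}}\to0$. Also $\|u'\Gamma(\widehat H-\Sigma^{-1})Z_t\|_{L^{2p}}\to0$. By H\"older's inequality, $\|u'(\overline S_t-S_t)\|_{L^p}\to0$. By (F3), the centered sum of $u'(\overline S_t-S_t)$ over a block has $L^\nu$ norm $o(\sqrt b)$.

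Next, \eqref{eq:drift} and the rate for $\widehat\beta$ give $\|\E Z_t\widehat\varepsilon_{t+1}\|=O(\sqrt{m/P})$. Apply (F3) to each of the $m$ coordinates of $Z_t\widehat\varepsilon_{t+1}$, and use Minkowski's inequality in $L^{\nu/2}$. This gives $(\E\|v_j\|^\nu)^{1/\nu}=O(\sqrt{m/b})$. Given $v_j=v$, the variable $u'(\widehat\Gamma_j-\Gamma)v$ is a centered average of $\ell$ terms $(u'w_t)(Z_t'v)$, each with $L^p$ norm $O(\|v\|)$. A further use of (F3) yields
\[
\sqrt b\,\|u'(\widehat\Gamma_j-\Gamma)v_j\|_{L^\nu}=O(\sqrt{m/\ell})=o(1).
\]
Therefore $\eta_j=(\xi_j-\overline h)/\sqrt J$ satisfies
\[
\sup_{\|u\|=1}\Bigl\|u'\eta_j-\Bigl(\frac n{Jb}\Bigr)^{1/2}\frac1{\sqrt b}\sum_{t\in\mathcal B_j}u'(S_t-\theta)\Bigr\|_{L^\nu}\to0 .
\]

\emph{Conclusion.} The norms $\|u'S_t\|_{L^p}$ are bounded. By (F3), the normalized sum $b^{-1/2}\sum_{t\in\mathcal B_j}u'(S_t-\theta)$ has bounded $L^\nu$ norm. Its variance differs from $u'\Omega u\le1$ by at most a constant times
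\[
\sum_{i\ge1}\min(1,i/b)\,i^{-\mu(1-2/p)}=o(1).
\]
Hence $\Cov(\eta_j)\preceq\{1-\lambda+o(1)\}I_d$, and $\|u'\eta_j\|_{L^\nu}$ is bounded. Also $\|\overline h\|^2=O(1+Pr_P^2)=o(J)$. For large $P$, Lemma~\ref{lem:match} applies with $\kappa=\lambda/3$. The conditional rejection probability is thus $\pi(\overline h)+o(1)$. By \eqref{eq:iso}, $\|\nabla\pi\|\le1$ everywhere, so $\pi(\overline h)-\pi(\sqrt n\theta)\to0$. Removing the conditioning proves the first assertion, and $\theta=0$ gives the second.

For the last assertion, choose $\ell$ with $\ell/\max\{m,P^{1/(1+\mu)}\}\to\infty$ and $\ell(r_P^2+P^{-1})\to0$. Then $J=\lceil\{(1+Pr_P^2)P/\ell\}^{1/2}\rceil$ satisfies \eqref{eq:tuning}.
\end{proof}

\end{document}
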